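\documentclass[a4paper]{article}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\BD}{BD}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
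\newcommand{\tol}{\mathrm{tol}}
\newcommand{\scp}[2]{\langle{#1},{#2}\rangle}

\begin{document}
\title{Exact Asymptotics of Relaxed and Preconditioned ADMM for Total Variation Denoising in Function Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hilbert space theory of the alternating direction method of multipliers (ADMM) assumes a saddle point. For total variation denoising in function space there is none as soon as the denoised image has an edge. In this paper we determine what the method does in that case. We first prove, for the ROF, $L^1$-TV and TGV models, that the energies of the iterates of relaxed and preconditioned ADMM converge to the minimum in the underlying Banach space, without averaging. We then find the exact asymptotics for the ROF model with arbitrary bounded data of bounded variation. After $k$ steps with penalty $r$ and relaxation $\rho$, the edges are replaced by layers whose width is of order $\sqrt{r/(\rho k)}$ and whose profile is explicit. The number of steps needed to reach the $L^2$ error $\tol$ is asymptotic to $(r/\rho)\,\mC^2\,\tol^{-4}$, where $\mC$ is an integral over the jump set of the solution. Thus, to leading order, the overrelaxation of Eckstein and Bertsekas accelerates the method by exactly the factor $\rho$, that of Fortin and Glowinski does not accelerate it, and compact proximal terms cost nothing.
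\end{abstract}

\section{Introduction}

The alternating direction method of multipliers \cite{GM} is a standard solver for variational problems in imaging. We consider it for the problem
\begin{equation}\label{eq:problem}
\min_{u\in X,\ p\in Z} F(u)+G(p),\quad\text{subject to}\quad Au=p,
\end{equation}
where $X,Z$ are real Hilbert spaces, $A\in L(X,Z)$, $F$ is proper, convex and lower semicontinuous, and $G:Z\to\RR$ is convex and Lipschitz continuous with constant $L>0$. We write $\Phi(u)=F(u)+G(Au)$ and assume $\Phi_*:=\inf\Phi>-\infty$. The infimum need not be attained.

Given a penalty $r>0$, a relaxation parameter $\rho\in[1,2)$ in the sense of Eckstein and Bertsekas \cite{EB}, and a self-adjoint operator $S\ge0$ in $L(X)$, the relaxed and preconditioned ADMM is
\begin{equation}\label{rp}\tag{rpADMM}
\left\{\begin{aligned}
u^{k+1}&=\argmin_u\ F(u)+\scp{\lambda^k}{Au}+\tfrac r2\|Au-p^k\|^2+\tfrac r2\|u-u^k\|_S^2,\\
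p^{k+1}&=\argmin_p\ G(p)-\scp{\lambda^k}{p}+\tfrac r2\|\rho Au^{k+1}+(1-\rho)p^k-p\|^2,\\
\lambda^{k+1}&=\lambda^k+r\big(\rho Au^{k+1}+(1-\rho)p^k-p^{k+1}\big).
\end{aligned}\right.
\end{equation}
Here $\|u\|_S^2=\scp{Su}{u}$, and $r(A^*A+S)$ is the preconditioner of \cite{BS,Sun}. The classical method has $S=0$ and $\rho=1$. The other common relaxation, due to Fortin and Glowinski \cite{FG}, keeps $\rho=1$ in the first two lines and replaces the third by
\begin{equation}\label{fp}\tag{fpADMM}
\lambda^{k+1}=\lambda^k+\tau r(Au^{k+1}-p^{k+1}),\qquad 0<\tau\le\tfrac{1+\sqrt5}2 .
\end{equation}
Henceforth we assume that the subproblems are solvable and that $\lambda^0\in\partial G(p^0)$. For \eqref{rp} this inclusion holds after one step from any starting point.

Sun \cite{Sun} proved weak convergence and an ergodic rate $\mO(1/k)$ for \eqref{rp} in Hilbert spaces, provided that \eqref{eq:problem} has a saddle point. He compared the two relaxations numerically on discretized denoising problems, and closed by asking about convergence in function spaces, in particular in Banach spaces. The obstacle, discussed by Hinterm\"uller, Rautenberg and Hahn \cite{HRH}, already appears for the ROF model \cite{ROF},
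\begin{equation}\label{eq:rof}
X=H^1(\Omega),\quad Z=L^2(\Omega;\RR^d),\quad A=\nabla,\quad F(u)=\tfrac12\|u-f\|_2^2,\quad G(p)=\alpha\|p\|_1 .
\end{equation}
The iterates lie in $H^1$, whereas the denoised image $u^*$ lies only in $\BV$. If $u^*$ has an edge, there is no saddle point. The Hilbert space theory therefore does not cover the images for which total variation was designed.

Some results without saddle points are available. Under strong duality, Ryu, Liu and Yin \cite{RLY} obtain convergence of the objective values in the mean and along a subsequence. The closest work is that of Jacobs, L\'eger, Li and Osher \cite{JLLO}. For a primal-dual form of the method they prove upper bounds for the ROF model which do not depend on the grid. These bounds concern averaged iterates, with a step size tuned to the target accuracy. The non-ergodic rates of Davis and Yin \cite{DY} need a saddle point. Liu and Hu \cite{LH} recently treated the last iterate of Douglas--Rachford splitting without a minimizer, but they need one smooth term. For \eqref{eq:rof} with $d\ge2$, one term is an $L^1$ norm and the other contains the indicator function of the gradient fields.

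Our contributions are as follows. First, we bound $\Phi(u^k)-\Phi_*$ for every $k$ without assuming a saddle point (Theorem \ref{thm:last}). This gives convergence in function space for the three models tested in \cite{Sun}. For the ROF model with an edge, $\|u^k-u^*\|_2$ is exactly of order $k^{-1/4}$ (Theorem \ref{thm:bv}). Second, and this is the main result, we find the leading term for every $f\in\BV\cap L^\infty$ (Theorem \ref{thm:main}). Across the jump set $J$ of $u^*$ the iterates develop a self-similar profile, and the first index $K(\tol)$ with $\|u^k-u^*\|_2\le\tol$ satisfies
\begin{equation}\label{eq:headline}
\lim_{\tol\to0}\tol^4\,K(\tol)=\frac r\rho\Big(\int_J[u]^2\,c(\beta)\,d\Hd\Big)^2 .
\end{equation}
Here $[u]$ is the height of the jump, $c$ is a universal function, and $\beta$ is determined by the curvature of $J$ and the traces of $f$ and $u^*$. No regularity of $J$ is assumed. Third, the same formula holds for \eqref{fp} with $\rho=1$, whatever the value of $\tau$. This separates the two relaxations. We are not aware of an earlier limit profile or exact iteration count for ADMM on a total variation problem in function space.

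It is known that ADMM approaches a gradient flow when $r\to\infty$ \cite{FRV,YZLS}. In our setting $r$ is fixed, and a flow appears as $k\to\infty$ after magnifying the edges. We pass to the limit in the spirit of Mosco convergence \cite{Att}. Other borrowed ideas are credited where they are used.

The paper is organized as follows. Section \ref{sec:abstract} contains the gap estimates and the bound for the last iterate, and Section \ref{sec:bv} applies them to the imaging models. In Section \ref{sec:profile} we construct the edge profile. In Section \ref{sec:gamma} we expand the ROF energy near the edges. Section \ref{sec:main} combines these results and proves \eqref{eq:headline}.

\section{Relaxed and preconditioned ADMM without saddle points}\label{sec:abstract}

In this section we consider \eqref{rp}. We write $\Delta u^k=u^{k+1}-u^k$, similarly for other sequences, and
\[
\gamma=\rho/r,\qquad\kappa=2/\rho-1\in(0,1],\qquad e^k=Au^{k+1}-p^k .
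\]
The three updates give
\begin{equation}\label{eq:opt}
-A^*(\lambda^k+re^k)-rS\Delta u^k\in\partial F(u^{k+1}),\qquad\lambda^k\in\partial G(p^k),\qquad\rho e^k=\Delta p^k+\Delta\lambda^k/r .
\end{equation}
In particular $\|\lambda^k\|\le L$ and $\scp{\Delta p^k}{\Delta\lambda^k}\ge0$. As in \cite{Sun}, let $p_o^{k+1}=p^k+\Delta p^k/\rho$ and $\lambda_o^{k+1}=\lambda^k+\Delta\lambda^k/\rho$. Then
\begin{equation}\label{eq:po}
Au^{k+1}-p_o^{k+1}=\frac{\Delta\lambda^k}{\rho r},\qquad\lambda^k+re^k=\lambda_o^{k+1}+\frac{\Delta p^k}\gamma .
\end{equation}
On $X\times Z$ we use the seminorm $\|(u,p)\|_*^2=\rho\|u\|_S^2+\|p\|^2$ and the notation
\[
\hat u=(u,Au),\qquad x^k=(u^k,p^k),\qquad\zeta^k=(u^k,p^k+\lambda^k/r),\qquad d^k=\Delta\zeta^k=(\Delta u^k,\rho e^k).
\]

\begin{lemma}\label{lem:gap}
Let $R_k=\|\lambda^k\|^2/(2\rho r)$. For $u\in\dom F$, $p\in Z$ and $i,j,k\ge0$, we have
\begin{align}
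F(u^{k+1})+G(p_o^{k+1})-F(u)-G(p)&\le\frac{\|x^k-\hat u\|_*^2-\|x^{k+1}-\hat u\|_*^2-\kappa\|\Delta p^k\|^2}{2\gamma}\notag\\
&\qquad+R_k-R_{k+1}+L\|Au-p\|,\label{eq:gap1}\\
\Phi(u^{k+1})-\Phi(u)&\le\gamma^{-1}\|d^k\|_*\big(\|x^k-\hat u\|_*+2L/r\big),\label{eq:gap2}\\
\|\zeta^{i+1}-\zeta^{j+1}\|_*^2+\kappa\|d^i-d^j\|_*^2&\le\|\zeta^i-\zeta^j\|_*^2 .\label{eq:firm}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:opt},
\begin{equation}\label{eq:F}
F(u^{k+1})-F(u)\le-\scp{\lambda^k+re^k}{Au^{k+1}-Au}-r\scp{S\Delta u^k}{u^{k+1}-u}.
\end{equation}
Convexity and the subgradient inequalities at $p^{k+1}$ and $p^k$, weighted by $1/\rho$ and $1-1/\rho$, give
\[
G(p_o^{k+1})-G(p)\le\scp{\lambda_o^{k+1}}{p_o^{k+1}-p}+\tfrac1\rho\big(1-\tfrac1\rho\big)\scp{\Delta p^k}{\Delta\lambda^k}.
\]
By \eqref{eq:po}, the sum of the two right hand sides is
\[
\scp{\lambda_o^{k+1}}{Au-p}-\frac{\scp{\lambda_o^{k+1}}{\Delta\lambda^k}}{\rho r}-\frac{\scp{\Delta p^k}{p_o^{k+1}-Au}}\gamma-r\scp{S\Delta u^k}{u^{k+1}-u}-\frac\kappa\rho\scp{\Delta p^k}{\Delta\lambda^k}.
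\]
The last term is nonpositive. Polarization of the three middle terms yields \eqref{eq:gap1}.

Next, add to \eqref{eq:F} the inequality $G(Au^{k+1})-G(Au)\le L\|e^k\|+\scp{\lambda^k}{p^k-Au}$ and drop two nonpositive squares. We get $\Phi(u^{k+1})-\Phi(u)\le2L\|e^k\|-\gamma^{-1}\scp{d^k}{x^k-\hat u}_*$, and hence \eqref{eq:gap2}.

Finally, add the monotonicity inequalities for $\partial F$ at $u^{i+1},u^{j+1}$ and for $\partial G$ at $p^i,p^j$. After multiplication by $\gamma$ they read
\[
\scp{d^i-d^j}{\zeta^i-\zeta^j}_*\le-\rho\|e^i-e^j\|^2-\rho\|\Delta u^i-\Delta u^j\|_S^2\le-\rho^{-1}\|d^i-d^j\|_*^2 ,
\]
which implies \eqref{eq:firm}.
\end{proof}

We record two consequences. By \eqref{eq:firm}, $\|d^k\|_*$ is nonincreasing. Hence $Au^{k+1}-p^{k+1}=(1-\rho)e^k+\Delta\lambda^k/r$ is bounded. Furthermore, let $\bar u$ be the mean of $u^{m+1},\dots,u^{m+j}$. By \eqref{eq:po}, the corresponding mean of the $p_o^k$ lies within $2L/(j\rho r)$ of $A\bar u$. Summing \eqref{eq:gap1} with $p=Au$, we obtain
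\begin{equation}\label{eq:window}
2\gamma j\big(\Phi(\bar u)-\Phi(u)\big)+\|x^{m+j}-\hat u\|_*^2\le\|x^m-\hat u\|_*^2+5L^2/r^2 .
\end{equation}

As a substitute for the distance to a solution, we introduce
\[
\omega_m(n)=\inf_{u\in X}\Big\{\Phi(u)-\Phi_*+\frac{\|x^m-\hat u\|_*^2}{2\gamma n}\Big\},\qquad n>0 .
\]
This quantity is nonincreasing in $n$ and tends to $0$, while $n\omega_m(n)$ is nondecreasing. In the next proof the comparison point moves towards the iterates. This device is used for subgradient methods in \cite{ZG}, and for splitting with a smooth term in \cite{LH}.

\begin{lemma}\label{lem:moving}
For integers $m\ge0$ and $n\ge1/\kappa$, we have $\omega_m(n)\le\omega_0(m+n)+7L^2/(rn)$.
\end{lemma}

\begin{proof}
Let $u\in\dom F$ and $t_k=m+n-k$. Starting from $(v^0,q^0)=(u,Au)$, define for $k<m$
\[
(v^{k+1},q^{k+1})=\frac{t_{k+1}}{t_k}(v^k,q^k)+\frac1{t_k}(u^{k+1},p_o^{k+1}).
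\]
By \eqref{eq:po}, $Av^k-q^k=\frac{t_k}{\rho r}\sum_{j<k}\Delta\lambda^j/(t_jt_{j+1})$. The weights in this sum increase with $j$, so summation by parts gives $\|Av^k-q^k\|\le2L/(rt_k)$.

Let $V_k=F(v^k)+G(q^k)+\|x^k-\hat v^k\|_*^2/(2\gamma t_k)$. By convexity,
\[
\frac{\|x^{k+1}-\hat v^{k+1}\|_*^2}{t_{k+1}}\le\frac{\|x^{k+1}-\hat v^k\|_*^2}{t_k}+\frac{\|p^{k+1}-Au^{k+1}\|^2}{t_kt_{k+1}} .
\]
The vector $p^{k+1}-Au^{k+1}=(1-1/\rho)\Delta p^k-\Delta\lambda^k/(\rho r)$ has squared norm at most $\|\Delta p^k\|^2+4L^2/r^2$, since $\scp{\Delta p^k}{\Delta\lambda^k}\ge0$. Now use the convexity of $F$ and $G$, and \eqref{eq:gap1} at $(v^k,q^k)$ divided by $t_k$. The term $\|\Delta p^k\|^2$ is absorbed because $1/t_{k+1}\le\kappa$, and we get
\[
V_{k+1}-V_k\le\frac{R_k-R_{k+1}}{t_k}+\frac{4L^2}{rt_kt_{k+1}} .
\]
As $0\le R_k\le L^2/(2r)$, summation gives $V_m\le V_0+9L^2/(2rn)$. Finally $G(Av^m)\le G(q^m)+2L^2/(rn)$. Taking the infimum over $u$ proves the lemma.
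\end{proof}

\begin{theorem}\label{thm:last}
There is a constant $C_\rho$, depending only on $\rho$, such that \eqref{rp} satisfies
\[
\Phi(u^k)-\Phi_*\le C_\rho\Big(\omega_0(k)+\frac{L^2}{r\sqrt k}\Big),\qquad k\ge1 .
\]
In particular $\Phi(u^k)\to\Phi_*$, whether or not the infimum is attained.
\end{theorem}

\begin{proof}
Let $n=\lceil\sqrt k/\kappa\rceil$, $m=\lfloor k/2\rfloor$ and $E=2\omega_0(k)+7L^2/(rn)$. By Lemma \ref{lem:moving}, both $\omega_m(n)$ and $\omega_{k-1}(n)$ are at most $E$. Also $L^2/r^2\le\gamma nE$. Using \eqref{eq:window} with $\Phi(\bar u)\ge\Phi_*$ and with $u$ almost optimal for $\omega_m(n)$, we see that
\[
D:=\max_{0\le j\le n}\|\zeta^{m+j}-\zeta^m\|_*\le C\sqrt{\gamma nE}
\]
for an absolute constant $C$. By \eqref{eq:firm}, for $j\le n$ and $i\ge m$,
\[
\|\zeta^{i+n}-\zeta^i\|_*\le D,\qquad\sum_{l\ge m}\|d^l-d^{l+j}\|_*^2\le D^2/\kappa .
\]
Take the root mean square over $m\le i<k$ in the identity
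\[
d^i=\frac{\zeta^{i+n}-\zeta^i}n+\frac1n\sum_{j=0}^{n-1}(d^i-d^{i+j}).
\]
Since $\|d^i\|_*$ is nonincreasing, we find
\[
\|d^{k-1}\|_*\le\frac Dn+\frac D{\sqrt{\kappa(k-m)}}\le C_\rho\sqrt{\gamma E/n}.
\]
There is $u$ with $\Phi(u)-\Phi_*\le2E$ and $\|x^{k-1}-\hat u\|_*^2\le4\gamma nE$. With this $u$, \eqref{eq:gap2} gives $\Phi(u^k)-\Phi_*\le C_\rho E$, after enlarging $C_\rho$.
\end{proof}

\section{Convergence for the imaging models}\label{sec:bv}

From now on $\Omega$ is a rectangular flat torus of dimension $d\ge2$, and $f\in L^\infty(\Omega)$. For the ROF model with $S=0$, a rectangle with natural boundary conditions reduces to this case by reflection. We refer to \cite{AFP} for the theory of $\BV$ functions. Besides \eqref{eq:rof}, we consider the other two models of \cite{Sun}:
\begin{itemize}
\item $L^1$-TV, where $X=H^1(\Omega)$, $Au=(u,\nabla u)$, $F=0$ and $G(p)=\|p_1-f\|_1+\alpha\|p_2\|_1$;
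\item TGV \cite{BKP,BH}, where $u=(v,w)\in H^1(\Omega)\times H^1(\Omega;\RR^d)$, $Au=(\nabla v-w,\mathcal Ew)$ with the symmetrized gradient $\mathcal E$, $F(u)=\frac12\|v-f\|_2^2$ and $G(p)=\alpha_1\|p_1\|_1+\alpha_0\|p_2\|_1$.
\end{itemize}
In each case $Z$ is an $L^2$ space, $G$ is Lipschitz continuous, and the subproblems are strongly convex (for TGV by Korn's inequality). With the Radon norm in place of the $L^1$ norm, the energies have minimizers in $\BV$, respectively $\BV\times\BD$. For the first two models, truncation shows that a minimizer can be taken bounded.

We denote the ROF minimizer by $u^*$ and its jump set by $J$. The normal $\nu$ of $J$ is oriented so that the traces satisfy $[u]:=u^+-u^->0$.

\begin{theorem}\label{thm:bv}
For each of the three models, $\Phi_*$ is the minimum of the energy in $\BV$, respectively $\BV\times\BD$. The iterates of \eqref{rp} satisfy $\Phi(u^k)-\Phi_*=\mO(k^{-1/2})$ for ROF and $L^1$-TV, and $\Phi(u^k)-\Phi_*=\mO(k^{-1/(d+1)})$ for TGV. For ROF, $u^k\to u^*$ in $L^2$ and strictly in $\BV$. If moreover $\Hd(J)>0$, then there are $C_1,C_2>0$ such that, for all large $k$,
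\[
C_1k^{-1/2}\le\tfrac12\|u^k-u^*\|_2^2\le\Phi(u^k)-\Phi_*\le C_2k^{-1/2}.
\]
\end{theorem}

\begin{proof}
Let $u_\eps$ be a mollification of a minimizer at scale $\eps\le1$. Mollification increases neither Radon norms nor $L^2$ norms, and it moves a $\BV$ function by $\mO(\eps)$ in $L^1$. As $f$ is bounded, $\Phi(u_\eps)$ exceeds the minimum by $\mO(\eps)$. This identifies $\Phi_*$. For a bounded minimizer of the first two models, $\|\nabla u_\eps\|_1\le C$ and $\|\nabla u_\eps\|_\infty\le C/\eps$, so
\begin{equation}\label{eq:moll}
\Phi(u_\eps)-\Phi_*\le C\eps,\qquad\|u_\eps\|_{H^1}^2\le C/\eps .
\end{equation}
For TGV, a mollified finite measure has squared $L^2$ norm $\mO(\eps^{-d})$, and Korn's inequality gives $\|u_\eps\|_X^2\le C\eps^{-d}$. Optimizing $\eps$ in $\omega_0(k)$ and applying Theorem \ref{thm:last}, we get the upper bounds. For ROF, strong convexity gives $\frac12\|u^k-u^*\|_2^2\le\Phi(u^k)-\Phi_*$. Convergence of the energies then implies $\|\nabla u^k\|_1\to|Du^*|(\Omega)$.

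For the lower bound, \eqref{eq:window} with $m=0$ and \eqref{eq:moll} with $\eps=k^{-1/2}$ show that $\|\nabla u^k\|_2\le Ck^{1/4}$. Choose a coordinate vector $z$ with $\int_J[u]^2|\nu\cdot z|\,d\Hd=:2c_0>0$. By slicing and Fatou's lemma, $\|u^*(\cdot+tz)-u^*\|_2^2\ge c_0t$ for small $t>0$. Therefore
\[
\sqrt{c_0t}\le2\|u^k-u^*\|_2+Ctk^{1/4},
\]
and it remains to take $t=c_0/(4C^2\sqrt k)$.
\end{proof}

\section{The edge profile}\label{sec:profile}

A monotone transition from $0$ to $1$ is described by a probability density $\pi\in L^2(\RR)$. Let $\Pi$ be its distribution function, $H$ the Heaviside function, and $s^\pm=\max(\pm s,0)$. For $\beta=(\beta_-,\beta_+)\in[0,\infty)^2$, define
\begin{equation}\label{eq:psi}
\psi_\beta(\pi)=\frac12\int_\RR(\Pi-H)^2\,ds+\int_\RR(\beta_+s^++\beta_-s^-)\,\pi\,ds .
\end{equation}
We construct a density $\pi_\beta$ for which $\sqrt t\,\pi_\beta(\sqrt t\,s)$ solves the $L^2$ gradient flow of $\psi_\beta$.

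The power series solutions $\sum c_ns^n$ of $(sY')''=2Y$ obey $(n+2)^2(n+1)c_{n+2}=2c_n$. They are spanned by the entire functions
\[
Y_0(s)=1+\frac{s^2}2+\frac{s^4}{48}+\frac{s^6}{4320}+\cdots,\qquad Y_1(s)=s+\frac{s^3}9+\frac{s^5}{450}+\frac{s^7}{66150}+\cdots .
\]
For $\mu,b\ge0$, put $\Theta(\mu,b)=\max_{0\le s\le3}(b+\mu Y_1(s))/Y_0(s)$. We determine $\mu>0$ from
\begin{equation}\label{eq:mu}
\Theta(\mu,\beta_-)+\Theta(\mu,\beta_+)=1+\beta_-+\beta_+ ,
\end{equation}
and set $W_\pm=\Theta(\mu,\beta_\pm)Y_0-\mu Y_1$. The profile and the function $c$ in \eqref{eq:headline} are
\begin{equation}\label{eq:profile}
\pi_\beta(\pm s)=\begin{cases}\max\{-W_\pm'(s),0\},&0\le s\le3,\\0,&s>3,\end{cases}\qquad c(\beta)=\int_\RR(\Pi_\beta-H)^2\,ds .
\end{equation}

\begin{lemma}\label{lem:profile}
Equation \eqref{eq:mu} has a unique solution. The function $\pi_\beta$ is a Lipschitz continuous probability density supported in $(-3,3)$, and it depends continuously on $\beta$ in the uniform norm. With $\dot\pi_\beta:=\frac12(s\pi_\beta)'$, we have
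\begin{equation}\label{eq:sub1d}
\psi_\beta(\pi_\beta)-\psi_\beta(\pi)\le\scp{\dot\pi_\beta}{\pi-\pi_\beta}
\end{equation}
for all probability densities $\pi\in L^2(\RR)$, and
\begin{equation}\label{eq:profilebounds}
\tfrac1{16}\|\pi_\beta\|_2^2\le\|\dot\pi_\beta\|_2^2=\tfrac12\psi_\beta(\pi_\beta)\le\tfrac32(1+\beta_-+\beta_+).
\end{equation}
\end{lemma}

\begin{proof}
The series give $Y_0(3)<7.37$, $Y_1'(3)<4.99$, $Y_0'(3)>5.6$ and $Y_1(3)>6.57$. Thus $Y_0Y_1'-Y_0'Y_1$ is negative at $3$. For $\mu>0$, the derivative of $(b+\mu Y_1)/Y_0$ is therefore positive at $0$ and negative at $3$, and the maximum is attained in $(0,3)$. It follows that the continuous function $\Theta(\mu,b)$ increases strictly in $\mu$, from $b$ to $\infty$. So \eqref{eq:mu} has a unique solution, which is continuous in $\beta$.

By construction, $W_\pm\ge\beta_\pm\ge0$ on $[0,3]$, with equality at some $\ell_\pm\in(0,3)$. Hence $W_\pm'(\ell_\pm)=0$. Since $(sW_\pm')''=2W_\pm$ has only finitely many zeros, $sW_\pm'$ is strictly convex on $[0,3]$. It vanishes at $0$ and $\ell_\pm$, so $W_\pm'$ is negative on $(0,\ell_\pm)$ and positive on $(\ell_\pm,3]$. Also $-W_\pm'(0)=\mu$. Consequently $\pi_\beta$ is Lipschitz continuous with support $[-\ell_-,\ell_+]$. Its mass is $\sum_\pm(W_\pm(0)-\beta_\pm)=1$.

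Let $\Xi(s)=\int_0^s(H-\Pi_\beta)+\beta_+s^++\beta_-s^-$. Convexity of the square and integration by parts give $\psi_\beta(\pi)-\psi_\beta(\pi_\beta)\ge\int\Xi\,(\pi-\pi_\beta)$. For $0\le s<\ell_\pm$,
\[
\Xi(\pm s)=\int_0^sW_\pm,\qquad\dot\pi_\beta(\pm s)=-\tfrac12(sW_\pm')'=\frac\mu2-\int_0^sW_\pm .
\]
So $\Xi+\dot\pi_\beta=\mu/2$ on the support. At its endpoints the limit of $\dot\pi_\beta$ from inside is $-\frac12\ell_\pm W_\pm''(\ell_\pm)\le0$, and $\Xi$ is nondecreasing in $|s|$ on each half-line. Hence $\Xi+\dot\pi_\beta\ge\mu/2$ outside the support. Since $\pi\ge0$ and both densities have mass one, $\int(\Xi+\dot\pi_\beta)(\pi-\pi_\beta)\ge0$. This proves \eqref{eq:sub1d}.

The density $\sqrt t\,\pi_\beta(\sqrt t\,\cdot)$ has energy $t^{-1/2}\psi_\beta(\pi_\beta)$, and its derivative at $t=1$ is $\dot\pi_\beta$. Inserting it in \eqref{eq:sub1d} and letting $t\to1$ from both sides gives the equality in \eqref{eq:profilebounds}. The first inequality follows from $\scp{\dot\pi_\beta}{\pi_\beta}=\frac14\|\pi_\beta\|_2^2$, and the last one from the bound on the support.
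\end{proof}

\begin{remark}
For $\beta=0$, numerical evaluation of the series gives $\ell_\pm\approx2.69$, $\mu\approx0.56$ and $c(0)\approx0.20$. These values are not used below.
\end{remark}

\section{The ROF energy near the edges}\label{sec:gamma}

For the rest of the paper we consider \eqref{eq:rof} with $f\in\BV(\Omega)\cap L^\infty(\Omega)$. Then $g:=f-u^*$ also lies in $\BV\cap L^\infty$. Put $B(u)=\alpha|Du|(\Omega)-\int gu\,dx$, and $B(E)=B(1_E)$ for sets. The optimality condition for $u^*$ says that $B\ge0$ and $B(u^*)=0$. In particular $\int g\,dx=0$. Together with the coarea formula, this gives
\begin{equation}\label{eq:split}
\Phi(u)-\Phi_*=\tfrac12\|u-u^*\|_2^2+B(u),\qquad B(u)=\int_\RR B(\{u>\sigma\})\,d\sigma .
\end{equation}

\subsection{Curvature of the jump set}

We argue with level sets, as Caselles, Chambolle and Novaga \cite{CCN} do in their study of $J$. By \eqref{eq:split}, $E^\sigma:=\{u^*>\sigma\}$ satisfies $B(E^\sigma)=0$ for almost every $\sigma$, and we consider only such levels. Then $E=E^\sigma$ is a $\Lambda$-minimizer, that is,
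\[
\Per(E)\le\Per(E')+\Lambda|E\triangle E'|\quad\text{for all }E',
\]
with $\Lambda=\|g\|_\infty/\alpha$. We use three classical facts. See \cite[Theorems 21.14, 26.5 and 26.6]{Mag} for the first two, and \cite[Theorem 3.108]{AFP} for the third.
\begin{enumerate}
\item[(F1)] Near each point of its reduced boundary $\partial^*E$, a $\Lambda$-minimizer $E$ is the epigraph $\{x_d>w(x')\}$ of a $C^1$ function. The $x_d$ axis can be any direction making an acute angle with the inner normal.
\item[(F2)] Suppose that $\Lambda$-minimizers $E_j$ converge to $E$ in $L^1$. Then, in a fixed neighbourhood of any compact piece of such a graph, $E_j$ is for large $j$ the epigraph of a function $w_j$, and $w_j\to w$ in $C^1$.
\item[(F3)] On almost every line parallel to the $x_d$ axis, the one-sided limits of a $\BV$ function at a $C^1$ graph are its traces on that graph.
\end{enumerate}
We write $g^+$ and $g^-$ for the traces of $g$ from inside and outside $E^\sigma$. Let $\mA(q)=\sqrt{1+|q|^2}$. In a chart as in (F1), the mean curvature of $\partial^*E^\sigma$ is the distribution $h_\sigma=\Div\nabla\mA(\nabla w)$. Replace $w$ by $w+t\chi$ with a test function $\chi\ge0$, and let $t\to0$ from both sides. Since $B\ge0$, (F3) shows that $h_\sigma$ is a bounded function with
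\begin{equation}\label{eq:between}
g^-\le\alpha h_\sigma\le g^+ .
\end{equation}
By difference quotients, $w\in H^2_{\rm loc}$. The second derivatives of two $H^2$ functions agree almost everywhere on the set where the functions agree. Thus $h_\sigma=h_{\sigma'}$ almost everywhere on $\partial^*E^\sigma\cap\partial^*E^{\sigma'}$.

Up to a null set, $J^\sigma:=\{y\in J:u^-(y)<\sigma<u^+(y)\}$ lies in $\partial^*E^\sigma$, with inner normal $\nu$. A countable dense set of levels therefore defines a bounded function $h$ on $J$, its mean curvature, with $h=h_\sigma$ almost everywhere on $J\cap\partial^*E^\sigma$ for each level $\sigma$. On $J$ we define
\begin{equation}\label{eq:beta}
a_+=f^+-u^+-\alpha h,\qquad a_-=u^--f^-+\alpha h,\qquad\beta_\pm=a_\pm/[u].
\end{equation}
By \eqref{eq:between}, $a_\pm$ are bounded and nonnegative. We set $a(y,s)=a_\pm(y)$ for $\pm s>0$.

At $|Du^*|$-almost every point outside $J$, both $u^*$ and $g$ are approximately continuous. There we put $h=g/\alpha$, in agreement with \eqref{eq:between}, and $\nu=dDu^*/d|Du^*|$. The first variation of a $\Lambda$-minimizer along a smooth field $\xi$ is bounded by $\Lambda\int_{\partial^*E}|\xi|\,d\Hd$. It thus has no singular part and can be computed in the charts. Integrating it over the levels, we get
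\begin{equation}\label{eq:firstvar}
\int(\Div\xi-\nu\cdot\nabla\xi\,\nu)\,d|Du^*|=-\int h\,\xi\cdot\nu\,d|Du^*| .
\end{equation}

\subsection{Magnification of the edges}

Up to a null set, $J$ is a countable disjoint union of compact sets $J_i$ with the following property. The set $J_i$ lies in a $C^1$ graph with unit axis $\nu_i$, the upward normal of the graph equals $\nu$ on $J_i$, and $\nu\cdot\nu_i\ge\frac12$. We fix such a decomposition and put $\tilde\nu=\nu_i/(\nu\cdot\nu_i)$ on $J_i$, so that $\tilde\nu\cdot\nu=1$. Define
\[
(\mU_\eps v)(y,s)=v\big(y+\eps s\tilde\nu(y)\big),\qquad\Sigma_M=(J_1\cup\dots\cup J_M)\times(-M,M).
\]
We equip $J\times\RR$ with the measure $d\Hd\,ds$. For fixed $M$ and small $\eps$, the map $(y,s)\mapsto x=y+\eps s\tilde\nu(y)$ is injective on $\Sigma_M$, and $dx=\eps\,d\Hd\,ds$. By (F3),
\begin{equation}\label{eq:step}
\mU_\eps u^*\to V_0:=u^-(y)+[u](y)H(s)\quad\text{in }L^2(\Sigma_M).
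\end{equation}

Let $q_\eps\in L^2(\Omega;\RR^d)$ with $\eps\|q_\eps\|_2^2$ bounded, and let $P\in L^2(J\times\RR)$. We write $q_\eps\rightharpoonup P$ if $\eps\,\mU_\eps q_\eps$ converges weakly to $P\nu$ in every $L^2(\Sigma_M)$. In that case $\liminf\eps\|q_\eps\|_2^2\ge\|P\|^2$. We write $q_\eps\to P$ if the convergence is strong in every $L^2(\Sigma_M)$ and $\eps\|q_\eps\|_2^2\to\|P\|^2$. Applying the lower bound to $q_\eps'+tq_\eps$ and letting $t\to0$ from both sides, we see that
\begin{equation}\label{eq:weakstrong}
q_\eps\rightharpoonup P\ \text{ and }\ q_\eps'\to P'\quad\Longrightarrow\quad\eps\scp{q_\eps}{q_\eps'}\to\scp P{P'} .
\end{equation}
We call $P\in L^2(J\times\RR)$ admissible if $P(y,s)=[u](y)\pi_y(s)$ with probability densities $\pi_y$. For such $P$, let
\[
\Psi_1(P)=\frac12\int_{J\times\RR}[u]^2(\Pi_y-H)^2,\qquad\Psi_2(P)=\int_{J\times\RR}a\,[u]\,|\Pi_y-H|=\int_{J\times\RR}(a_+s^++a_-s^-)P .
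\]
Their sum is $\Psi(P)=\int_J[u]^2\psi_{\beta(y)}(\pi_y)\,d\Hd$. We will show that $\Psi$ is the limit of $(\Phi-\Phi_*)/\eps$.

\subsection{The lower bound}

We start with a single level. The reduction to graphs in the proof is the selection principle of Cicalese and Leonardi \cite{CL}.

\begin{lemma}\label{lem:sets}
Fix $M$ and a level $\sigma$. If $E_\eps\to E^\sigma$ in $L^1$, then
\[
\liminf_{\eps\to0}\Big(\frac{B(E_\eps)}\eps-\int_{\Sigma_M\cap(J^\sigma\times\RR)}a\,|\mU_\eps1_{E_\eps}-H|\Big)\ge0 .
\]
\end{lemma}

\begin{proof}
Write $E=E^\sigma$. The integrand is bounded. By inner regularity, it is enough to integrate over $\Gamma\times(-M,M)$, where $\Gamma$ is a finite disjoint union of compact pieces, each contained in some $J_i\cap J^\sigma$ and in one chart (F1) with axis $\nu_i$. Let $b_\eps(y+\eps s\tilde\nu(y))=a(y,s)$ for $y\in\Gamma$ and $|s|<M$, and $b_\eps=0$ elsewhere. We have to prove
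\begin{equation}\label{eq:goal}
B(E_\eps)-\int_{E_\eps\triangle E}b_\eps\,dx\ge-o(\eps).
\end{equation}
By the direct method, the functional
\[
E'\mapsto B(E')-\int_{E'\triangle E}b_\eps\,dx+\big(|E'\triangle E|-|E_\eps\triangle E|\big)^+
\]
has a minimizer $\tilde E_\eps$. Comparison with $E_\eps$ shows that it suffices to prove \eqref{eq:goal} for $\tilde E_\eps$. Comparison with $E$ gives $|\tilde E_\eps\triangle E|\le|E_\eps\triangle E|+\mO(\eps)\to0$. Moreover, the $\tilde E_\eps$ are $\Lambda'$-minimizers with $\Lambda'=(\|g\|_\infty+\|a\|_\infty+1)/\alpha$.

By (F2), the pieces of $\Gamma$ have disjoint neighbourhoods in which $E$ and $\tilde E_\eps$ are the epigraphs of $w$ and $w+v$, where $v=v_\eps\to0$ in $C^1$. In each of them, take a smooth cutoff $\chi(x')\ge0$ equal to $1$ on the projection of the piece. With $t=2M\eps$, replace $v$ by
\[
v_1=\sgn(v)\,(|v|-t\chi)^+ .
\]
This produces a set $E_\eps'$. Let $\mA_w(q)=\mA(\nabla w+q)-\mA(\nabla w)-\nabla\mA(\nabla w)\cdot q\ge0$. By the definition of $h_\sigma$, each neighbourhood contributes to $B(\tilde E_\eps)-B(E_\eps')$ the amount
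\begin{equation}\label{eq:contribution}
\alpha\int\big(\mA_w(\nabla v)-\mA_w(\nabla v_1)\big)\,dx'+\int\!\!\int_{w+v_1}^{w+v}\big(g-\alpha h_\sigma(x')\big)\,dx_d\,dx' .
\end{equation}
Almost everywhere, $\nabla v_1$ is either $0$ or $\nabla v\mp t\nabla\chi$. Since $|\nabla\mA_w(q)|\le|q|$, the first integrand is at least $-t|\nabla\chi|(|\nabla v|+t|\nabla\chi|)=-o(\eps)$. By (F3) and dominated convergence, the second term in \eqref{eq:contribution} equals
\[
\int\big((g^+-\alpha h_\sigma)\min(v^+,t\chi)+(\alpha h_\sigma-g^-)\min(v^-,t\chi)\big)\,dx'+o(\eps),
\]
where $v^\pm=\max(\pm v,0)$. This integrand is nonnegative by \eqref{eq:between}. Over the projection of the piece it dominates the integral of $b_\eps1_{\tilde E_\eps\triangle E}$ along the corresponding line, because $|\tilde\nu|\le2$. Summing over the pieces and using $B(E_\eps')\ge0$, we obtain \eqref{eq:goal} for $\tilde E_\eps$.
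\end{proof}

\begin{proposition}\label{prop:liminf}
Suppose that $u_\eps\in H^1(\Omega)$ satisfy $\Phi(u_\eps)-\Phi_*=\mO(\eps)$ and $\eps\|\nabla u_\eps\|_2^2=\mO(1)$ along a sequence $\eps\to0$. Then, along a subsequence, $\nabla u_\eps\rightharpoonup P$ for an admissible $P$, and
\[
\liminf\eps^{-1}\big(\Phi(u_\eps)-\Phi_*\big)\ge\Psi(P).
\]
\end{proposition}

\begin{proof}
Let $V_\eps=\mU_\eps u_\eps$ and $\mathbf P_\eps=\eps\,\mU_\eps\nabla u_\eps$, so that $\partial_sV_\eps=\tilde\nu\cdot\mathbf P_\eps$. By \eqref{eq:split} and \eqref{eq:step}, the upper limits of the $L^2(\Sigma_M)$ norms of $V_\eps-V_0$ and $\mathbf P_\eps$ are bounded independently of $M$. We pass to a subsequence along which $V_\eps$ and $\mathbf P_\eps$ have weak limits $V$ and $\mathbf P$ on every $\Sigma_M$, and $\{u_\eps>\sigma\}\to E^\sigma$ in $L^1$ for almost every $\sigma$. Then $V-V_0$ and $\mathbf P$ lie in $L^2(J\times\RR)$, and
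\begin{equation}\label{eq:L2lower}
\liminf\eps^{-1}\|u_\eps-u^*\|_2^2\ge\|V-V_0\|^2 .
\end{equation}

By \eqref{eq:split}, $u_\eps\to u^*$ strictly in $\BV$. Let $\bar\nu$ be a continuous extension of $\nu$ from $J_1\cup\dots\cup J_M$ to $\Omega$. Reshetnyak's continuity theorem \cite[Theorem 2.39]{AFP} gives, for continuous $\chi$,
\[
\int\chi\,\big|\nabla u_\eps-|\nabla u_\eps|\bar\nu\big|\,dx\to\int\chi\,|\nu-\bar\nu|\,d|Du^*| .
\]
The right hand side can be made arbitrarily small with a cutoff $\chi$ equal to $1$ near $J_1\cup\dots\cup J_M$. Hence $\mathbf P_\eps-|\mathbf P_\eps|\nu\to0$ in every $L^1(\Sigma_M)$. It follows that $\mathbf P=P\nu$ with $P=\partial_sV\ge0$, and that the negative part $(\partial_sV_\eps)^-$ tends to $0$ in every $L^1(\Sigma_M)$. As $V-V_0\in L^2$, the monotone function $V(y,\cdot)$ runs from $u^-$ to $u^+$. So $P$ is admissible, and $\|V-V_0\|^2=2\Psi_1(P)$.

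Let $T_\eps$ be the truncation of $V_\eps$ to $[u^-,u^+]$. For $|s|<M<s'<M'$,
\[
|V_\eps-T_\eps|(y,s)\le\int_{-M'}^{M'}(\partial_sV_\eps)^-(y,\cdot)+|V_\eps-V_0|(y,s')+|V_\eps-V_0|(y,-s').
\]
Averaging over $s'$ gives $\limsup\|V_\eps-T_\eps\|_{L^1(\Sigma_M)}\le C_M(M'-M)^{-1/2}$. Since $M'$ is arbitrary, $T_\eps$ converges weakly to $V$ in $L^1(\Sigma_M)$.

Now apply Lemma \ref{lem:sets} to $E_\eps=\{u_\eps>\sigma\}$. The integral subtracted there is uniformly bounded and vanishes for $|\sigma|>\|u^*\|_\infty$. Its integral over $\sigma$ is $\int_{\Sigma_M}a|T_\eps-V_0|$. By \eqref{eq:split} and Fatou's lemma,
\[
\liminf\eps^{-1}B(u_\eps)\ge\liminf\int_{\Sigma_M}a\,|T_\eps-V_0|\ge\int_{\Sigma_M}a\,|V-V_0| .
\]
The right hand side tends to $\Psi_2(P)$ as $M\to\infty$. Together with \eqref{eq:L2lower}, this proves the proposition.
\end{proof}

\subsection{The upper bound}

We smooth $u^*$ with a kernel that depends on the position, as Poliakovsky \cite{Pol} does for other singular perturbation problems. The kernel is chosen so that the result is an average of inner variations of $u^*$. See \cite{CLa} for the use of inner variations in the study of $J$.

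\begin{proposition}\label{prop:recovery}
Let $P$ be admissible, with all $\pi_y$ supported in one bounded interval. Then there are $w_\eps\in H^1(\Omega)$ with $\|w_\eps\|_\infty\le\|u^*\|_\infty$ such that, as $\eps\to0$,
\[
\nabla w_\eps\to P,\qquad\eps^{-1}\|w_\eps-u^*\|_2^2\to2\Psi_1(P),\qquad\limsup\eps^{-1}B(w_\eps)\le\Psi_2(P).
\]
\end{proposition}

\begin{proof}
We first treat a special class of $P$. Let $\chi_1,\dots,\chi_n$ be a smooth partition of unity. Let $z_1,\dots,z_n$ be independent random vectors with smooth compactly supported densities $\eta_1,\dots,\eta_n$, and let $\mK(x,\cdot)$ be the density of $\xi(x)=\sum_i\chi_i(x)z_i$. Since some $\chi_i$ is positive near each point, $\mK$ is smooth in both variables. Assume that $\pi_y$ is the density of $\xi(y)\cdot\nu(y)$, and set
\[
w_\eps(x)=\mathbf E\,u^*\big(x-\eps\xi(x)\big)=\int\mK(x,z)\,u^*(x-\eps z)\,dz .
\]
Both $w_\eps$ and $\eps\nabla w_\eps$ are uniformly bounded. At $y\in J$, the function $u^*(y+\eps z)$ converges in $L^1_{\rm loc}(dz)$ to $u^-+[u]H(z\cdot\nu)$. Hence, locally uniformly in $z$,
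\begin{equation}\label{eq:blowup}
w_\eps(y+\eps z)\to u^-+[u]\,\Pi_y(z\cdot\nu),\qquad\eps\nabla w_\eps(y+\eps z)\to[u]\,\pi_y(z\cdot\nu)\,\nu .
\end{equation}
At points of approximate continuity the two limits are $u^*(y)$ and $0$. In particular $\eps\,\mU_\eps\nabla w_\eps\to P\nu$ in every $L^2(\Sigma_M)$.

The part of $\nabla w_\eps$ which comes from $\nabla_x\mK$ is $\mO(\eps)$ in $L^1$, because $\int\nabla_x\mK\,dz=0$. By \eqref{eq:blowup} and dominated convergence,
\[
\eps\|\nabla w_\eps\|_2^2=\int\!\!\int\mK(y+\eps z,z)\,\eps\nabla w_\eps(y+\eps z)\cdot\nu(y)\,dz\,d|Du^*|(y)+\mO(\eps)\to\|P\|^2 .
\]
Thus $\nabla w_\eps\to P$. Next, for every bounded function $\varphi$,
\begin{equation}\label{eq:ftc}
\frac1\eps\int\varphi\,(u^*-w_\eps)\,dx=\int\!\!\int\!\!\int_0^1\mK(y+t\eps z,z)\,\varphi(y+t\eps z)\,z\cdot\nu(y)\,dt\,dz\,d|Du^*|(y).
\end{equation}
For smooth $u^*$ this is the fundamental theorem of calculus, and the general case follows by mollification. With $\varphi=u^*-w_\eps$, the right hand side tends to
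\[
\int_J[u]^2\int_\RR\pi_y(s)\Big(\int_0^s(H-\Pi_y)\Big)\,ds\,d\Hd=2\Psi_1(P),
\]
where we integrated by parts in $s$. With $\varphi=g$ and $\bar\xi=\mathbf E\xi$, it tends to
\[
\int_{J\times\RR}(g^+s^+-g^-s^-)P+\alpha\int_{\Omega\setminus J}h\,\bar\xi\cdot\nu\,d|Du^*| .
\]
Convexity of the total variation, the change of variables formula and \eqref{eq:firstvar} give
\[
\|\nabla w_\eps\|_1\le|Du^*|(\Omega)-\eps\int h\,\bar\xi\cdot\nu\,d|Du^*|+\mO(\eps^2).
\]
Combine the last two formulas with $B(u^*)=0$. The integrals over $\Omega\setminus J$ cancel. On $J$ we have $\bar\xi\cdot\nu=\int s\pi_y\,ds$, and \eqref{eq:beta} gives $\limsup\eps^{-1}B(w_\eps)\le\Psi_2(P)$.

It remains to approximate a general $P$ in $L^2(J\times\RR)$ by special ones with uniformly bounded supports. Along such an approximation $\Psi_1$ and $\Psi_2$ converge, since their densities on $J$ are dominated by $C[u]$. A diagonal argument then completes the proof.

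Fix a large ball, and a sequence $\eta_i$ which is uniformly dense among the smooth probability densities supported in it. Given $\delta>0$, let $i(y)$ be the first index for which the marginal of $\eta_i$ along $\nu(y)$ lies within $\delta$ of $\pi_y$ in $L^2(\RR)$. Replace the indices $i(y)>n$ by $1$. The measure $[u]^2d\Hd$ is finite and $P\in L^2$, so for large $n$ the resulting error in $L^2(J\times\RR)$ is $\mO(\delta)$. Choose compact subsets of the $n$ sets $\{i(y)=i\}$, and a partition of unity with $\chi_i=1$ on the $i$th of them. At each point some $\chi_i$ is at least $1/n$. So the density of $\xi(y)\cdot\nu(y)$ has a bound which depends only on $\eta_1,\dots,\eta_n$. The additional error therefore tends to $0$ as the compact sets exhaust the measure $[u]^2d\Hd$.
\end{proof}

\section{Exact asymptotics for the two kinds of relaxation}\label{sec:main}

For $t>0$, let
\[
Q(t)(y,s)=[u](y)\,\sqrt t\,\pi_{\beta(y)}(\sqrt t\,s),\qquad\mC=\int_J[u]^2\,c(\beta)\,d\Hd ,
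\]
with $\beta$ from \eqref{eq:beta} and $\pi_\beta$, $c$ from \eqref{eq:profile}. The constant $\mC$ is finite, and it is positive exactly when $\Hd(J)>0$.

The function $[u]^2(1+\beta_-+\beta_+)\le C[u]$ is integrable on $J$. By \eqref{eq:profilebounds} and the strong continuity of dilations, $Q$ is a $C^1$ curve of admissible functions in $L^2(J\times\RR)$, with $\dot Q(t)=[u]\,t^{-1/2}\dot\pi_\beta(\sqrt t\,s)$. Scaling and \eqref{eq:sub1d} give, for all admissible $P$,
\begin{gather}
\|Q(t)\|^2=\sqrt t\,\|Q(1)\|^2,\qquad\Psi(Q(t))=\frac{\Psi(Q(1))}{\sqrt t},\qquad2\Psi_1(Q(t))=\frac\mC{\sqrt t},\label{eq:scaling}\\
\Psi(Q(t))-\Psi(P)\le\scp{\dot Q(t)}{P-Q(t)} .\label{eq:flow}
\end{gather}
The next lemma contains all that we need about the two iterations. For \eqref{fp} we use the notation of Section \ref{sec:abstract} with $\rho=1$.

\begin{lemma}\label{lem:common}
Apply \eqref{rp} or \eqref{fp} to \eqref{eq:rof}. There are $\tilde p^k\in Z$ and $R_k\in\RR$ such that, for all $u\in H^1(\Omega)$,
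\begin{equation}\label{eq:common}
F(u^{k+1})+G(\tilde p^{k+1})-\Phi(u)+\tfrac12\|u^{k+1}-u\|_2^2\le\frac{\|x^k-\hat u\|_*^2-\|x^{k+1}-\hat u\|_*^2}{2\gamma}+R_k-R_{k+1}.
\end{equation}
The sequences $R_k$, $\nabla u^k-p^k$ and $\sum_{j=1}^k(\nabla u^j-\tilde p^j)$ are bounded.
\end{lemma}

\begin{proof}
As $F$ is quadratic, we may add $\frac12\|u^{k+1}-u\|_2^2$ to the left hand side of \eqref{eq:F}. For \eqref{rp} the lemma then follows from Section \ref{sec:abstract}, with $\tilde p^k=p_o^k$.

For \eqref{fp} we follow the classical argument \cite{FG}. Let $\tilde p^k=p^k$, $z^0=0$ and $z^k=\nabla u^k-p^k$ for $k\ge1$. Let $\tilde\lambda^0=\lambda^0$ and $\tilde\lambda^{k+1}=\lambda^k+rz^{k+1}$, so that $\tilde\lambda^k\in\partial G(p^k)$. Since $\lambda^{k+1}=(1-\tau)\lambda^k+\tau\tilde\lambda^{k+1}$ and $|1-\tau|<1$, the multipliers are bounded. So are $z^{k+1}=\Delta\lambda^k/(\tau r)$ and their partial sums. By the subgradient inequalities, the left hand side of \eqref{eq:common} is at most
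\[
-\scp{\tilde\lambda^{k+1}}{z^{k+1}}-r\scp{\Delta p^k}{z^{k+1}}-r\scp{\Delta p^k}{p^{k+1}-\nabla u}-r\scp{S\Delta u^k}{u^{k+1}-u}.
\]
The first term equals $(\|\lambda^k\|^2-\|\lambda^{k+1}\|^2)/(2\tau r)-\frac r2(2-\tau)\|z^{k+1}\|^2$. For the second, note that $\Delta\tilde\lambda^k=r(z^{k+1}+(\tau-1)z^k)$ and $(\tau-1)^2\le2-\tau$. Monotonicity of $\partial G$ gives
\[
-\scp{\Delta p^k}{z^{k+1}}\le(\tau-1)\scp{\Delta p^k}{z^k}\le\tfrac12\|\Delta p^k\|^2+\tfrac12(2-\tau)\|z^k\|^2 .
\]
Polarization of the last two terms yields \eqref{eq:common} with $R_k=\|\lambda^k\|^2/(2\tau r)+\frac r2(2-\tau)\|z^k\|^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f\in\BV(\Omega)\cap L^\infty(\Omega)$, and let $S$ be compact on $H^1(\Omega)$, for instance $S=0$. Apply \eqref{rp} or \eqref{fp} to the ROF model, with $\rho=1$ in the second case, and put $\eps_k=\sqrt{r/(\rho k)}$.
\begin{enumerate}
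\item For every $M$,
\[
\eps_k\nabla u^k\big(y+\eps_ks\tilde\nu(y)\big)\to[u](y)\,\pi_{\beta(y)}(s)\,\nu(y)\quad\text{in }L^2(\Sigma_M),
\]
and $\eps_k\|\nabla u^k\|_2^2\to\int_J[u]^2\|\pi_\beta\|_2^2\,d\Hd$.
\item The numbers $\mC_k=\|u^k-u^*\|_2^2/\eps_k$ satisfy
\[
\liminf_{k\to\infty}\mC_k=\mC,\qquad\lim_{n\to\infty}\frac1n\sum_{k=1}^n|\mC_k-\mC|=0 .
\]
\item The index $K(\tol)=\min\{k:\|u^k-u^*\|_2\le\tol\}$ satisfies
\[
\lim_{\tol\to0}\tol^4\,K(\tol)=\frac r\rho\,\mC^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with a priori bounds. Let $\bar u$ be the mean of $u^{m+1},\dots,u^{m+j}$. By Lemma \ref{lem:common}, convexity and the Lipschitz continuity of $G$,
\begin{equation}\label{eq:jensen}
\sum_{k=m}^{m+j-1}\big(F(u^{k+1})+G(\tilde p^{k+1})\big)\ge j\,\Phi(\bar u)-C .
\end{equation}
So \eqref{eq:window} holds for both iterations, with some constant in place of $5L^2/r^2$. Taking for $u$ the mollifications in \eqref{eq:moll}, we get, for $k\ge1$,
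\begin{equation}\label{eq:apriori}
\|x^k\|_*^2+\|\nabla u^k\|_2^2\le C\sqrt k,\qquad\Phi(\bar u)-\Phi_*\le C\sqrt{m+j}\,/j .
\end{equation}

Next we compare the first $n$ iterates with the curve $Q$. Put $\eps=\eps_n$, so that $\gamma\eps=1/(n\eps)\to0$. Fix $\delta\in(0,1)$ and an integer $N$. For $0\le j\le N$, let
\[
t_j=\delta+j(1-\delta)/N,\qquad k_j=\lfloor nt_j\rfloor,\qquad Q_j=Q(t_j).
\]
Let $w_j=w_{j,\eps}$ be given by Proposition \ref{prop:recovery} for $Q_j$, with the same choice for $Q(1)$ for all $\delta$ and $N$. For $k_{j-1}\le k\le k_j$, let $w^k$ interpolate linearly between $w_{j-1}$ and $w_j$. Let $\bar u_j$ and $\bar x_j$ be the means of $u^k$ and $x^k$ over $k_{j-1}<k\le k_j$, and put
\[
\mD_j=\frac\eps2\,\|x^{k_j}-\hat w_j\|_*^2 .
\]
We use \eqref{eq:common} with $u=w^k$, together with
\[
\tfrac12\|x^{k+1}-\hat w^{k+1}\|_*^2-\tfrac12\|x^{k+1}-\hat w^k\|_*^2=-\big\langle x^{k+1}-\tfrac12(\hat w^k+\hat w^{k+1}),\,\Delta\hat w^k\big\rangle_* .
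\]
Multiply \eqref{eq:common} by $\gamma\eps$ and sum over $k_{j-1}\le k<k_j$. By \eqref{eq:jensen}, we obtain, as $n\to\infty$,
\begin{align}
\mD_j-\mD_{j-1}&+\frac1{2n\eps}\sum_{k=k_{j-1}}^{k_j-1}\|u^{k+1}-w^k\|_2^2
\le\frac{k_j-k_{j-1}}n\cdot\frac{\max\{\Phi(w_{j-1}),\Phi(w_j)\}-\Phi(\bar u_j)}\eps\notag\\
&\qquad-\eps\big\langle\bar x_j-\tfrac12(\hat w_{j-1}+\hat w_j),\,\hat w_j-\hat w_{j-1}\big\rangle_*+o(1).\label{eq:compare}
\end{align}
The functions $\sqrt\eps\,w_j$ tend weakly to $0$ in $H^1$, and $S$ is compact. Hence $\eps\|w_j\|_S^2\to0$. By \eqref{eq:apriori}, the part of the inner product which involves $S$ is $o(1)$. Also, the second component of $\bar x_j$ differs from $\nabla\bar u_j$ by $\mO(1)$ in $L^2$, which changes \eqref{eq:compare} by $o(1)$.

By \eqref{eq:apriori}, Proposition \ref{prop:liminf} applies to each $\bar u_j$. So every subsequence has a further subsequence along which $\nabla\bar u_j\rightharpoonup P_j$ for all $j$, with $\|P_j\|\le C$ independently of $j$, $\delta$ and $N$. By Propositions \ref{prop:liminf} and \ref{prop:recovery}, \eqref{eq:weakstrong} and \eqref{eq:scaling}, the upper limit of the right hand side of \eqref{eq:compare} is at most
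\[
(t_j-t_{j-1})\big(\Psi(Q_{j-1})-\Psi(P_j)\big)-\scp{P_j-\tfrac12(Q_{j-1}+Q_j)}{Q_j-Q_{j-1}} .
\]
By \eqref{eq:flow}, this is at most
\[
C\,\big\|(t_j-t_{j-1})\dot Q(t_{j-1})-(Q_j-Q_{j-1})\big\|+\tfrac12\|Q_j-Q_{j-1}\|^2 .
\]
Let $\eta(\delta,N)$ be the sum of these quantities over $j$. It does not depend on the subsequence. Since $Q$ is $C^1$ on $[\delta,1]$, it tends to $0$ as $N\to\infty$. By \eqref{eq:scaling} and \eqref{eq:apriori}, $\limsup\mD_0\le C\sqrt\delta$. Summing over $j$, we arrive at
\begin{equation}\label{eq:key}
\limsup_{n\to\infty}\Big(\mD_N+\frac1{2n\eps}\sum_{k=k_0}^{n-1}\|u^{k+1}-w^k\|_2^2\Big)\le C\sqrt\delta+\eta(\delta,N).
\end{equation}

The quantity $\mD_N$ does not depend on $\delta$ or $N$. Letting $N\to\infty$ and then $\delta\to0$ in \eqref{eq:key}, we see that it tends to $0$ as $n\to\infty$. Thus $\eps\|\nabla u^n-\nabla w_N\|_2^2\to0$, and $\nabla u^n\to Q(1)$. This is the first statement.

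For the second, take a subsequence along which $\mC_n$ is bounded. As in \eqref{eq:L2lower}, along a further subsequence $\mU_\eps u^n$ has a weak limit $V$ with $\|V-V_0\|^2\le\liminf\mC_n$. By the first statement, $\partial_sV=Q(1)$. Since $V-V_0\in L^2$, this forces $V=u^-+[u]\Pi_\beta$. Hence, for the whole sequence,
\begin{equation}\label{eq:Clower}
\liminf_{n\to\infty}\mC_n\ge\mC .
\end{equation}
Now fix $\theta\in(0,1)$, and suppose $\delta+1/N<\theta$. By Proposition \ref{prop:recovery} and \eqref{eq:scaling},
\[
\eps^{-1}\|w^k-u^*\|_2^2\le\mC\,(\theta-1/N)^{-1/2}+o(1)\quad\text{uniformly for }\lfloor\theta n\rfloor\le k<n .
\]
Combine this with \eqref{eq:key} by Minkowski's inequality. Letting $N\to\infty$ and then $\delta\to0$, and using $\eps_k\ge\eps_n$ for $k\le n$, we find
\begin{equation}\label{eq:Cupper}
\limsup_{n\to\infty}\frac1{n-\lfloor\theta n\rfloor}\sum_{\theta n<k\le n}\mC_k\le\frac\mC{\sqrt\theta} .
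\end{equation}
Up to a bounded initial segment, $\{1,\dots,n\}$ is a disjoint union of blocks of this form. As $\theta$ is arbitrary, $\limsup\frac1n\sum_{k\le n}\mC_k\le\mC$. Together with \eqref{eq:Clower}, this proves the second statement.

For the third, let $\mC'>\mC/\sqrt\theta$. By \eqref{eq:Cupper}, for all large $n$ there is $k\in(\theta n,n]$ with $\mC_k\le\mC'$, and so $\|u^k-u^*\|_2^4\le\mC'^2/(\gamma\theta n)$. Hence $K(\tol)$ is finite, and $\limsup\tol^4K(\tol)\le\mC'^2/(\gamma\theta)$. Letting $\theta\to1$ and $\mC'\to\mC$ gives the upper bound $\mC^2/\gamma$. For the lower bound we may assume $\mC>0$. Then $u^*\notin H^1$, so $K=K(\tol)\to\infty$. By definition $\gamma K\,\tol^4\ge\mC_K^2$, and \eqref{eq:Clower} completes the proof.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, suppose that $\Hd(J)>0$. Let $K_0(\tol)$ be the iteration count of the classical ADMM with the same penalty. Then, as $\tol\to0$,
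\[
\frac{K_0(\tol)}{K(\tol)}\to\rho\quad\text{for \eqref{rp}},\qquad\frac{K_0(\tol)}{K(\tol)}\to1\quad\text{for \eqref{fp}},
\]
for every $\tau\in(0,\frac{1+\sqrt5}2]$, every compact $S\ge0$, and all starting points with $\lambda^0\in\partial G(p^0)$.
\end{corollary}

\begin{remark}
The reason for the difference can be seen in \eqref{eq:common}. The multipliers stay bounded, while $\|p^k\|_2$ grows like $k^{1/4}$ as the edges sharpen. The parameter $\rho$ enters the time step $\gamma$ of this primal motion, whereas $\tau$ enters only the bounded term $R_k$. If $u^*$ has no edges, then $\mC=0$, and $K(\tol)=o(\tol^{-4})$ even when $u^*\notin H^1$.
\end{remark}

\section{Conclusions}

We proved convergence of relaxed and preconditioned ADMM in function space for the ROF, $L^1$-TV and TGV models, where a Hilbert space saddle point need not exist. For the ROF model we identified the shape of the iterates across the edges and the leading term of the iteration count. This term depends on the image only through its edges, and it gives the exact gain of each of the two standard relaxations.

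Our statements concern the iteration in the continuum with a fixed penalty. On a fixed grid, as in the tests of \cite{Sun}, one cannot expect them to apply once $\eps_k$ falls below the pixel size. The limit profile and the two-sided bound of Theorem \ref{thm:bv} hold along the whole sequence, but we have shown $\mC_k\to\mC$ only outside a set of indices of density zero. Whether this exceptional set can be removed, and what the edge profile is for TGV, are questions for further study.

\end{document}
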